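# Hedging Structured Concepts: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koolen, Warmuth and Kivinen bounded the regret of Component Hedge and showed the bound to be optimal, up to constants, for sets, permutations, spanning trees and paths. Their optimality proof imports a lower bound for experts and transfers it through a separate family of disjoint concepts for each class. We give a short, self-contained proof of both directions. The main observation is that disjoint concepts are unnecessary. Random concepts overlap little, and a constant loss on the overlap makes it cancel from the regret. One adversary then works for every class of equal-size concepts whose convex hull contains a constant vector. The same coin tosses also handle paths.

## 1 Introduction

A structured concept, such as a permutation or a spanning tree, is a subset of $d$ components. In each trial of the online problem, a learner selects a concept, every component receives a loss in $[0,1]$, and the learner pays for the components it selected. Its regret is its expected total loss minus the loss $\ell^\star$ of the best fixed concept.

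Building on algorithms for sets [WK08] and permutations [HW09], Koolen, Warmuth and Kivinen [KWK10] formulated *Component Hedge* (CH). Their main result is that on symmetric classes of concepts of size $U$,

$$\mathbb E[\ell_{\rm CH}]-\ell^\star\;\le\;\sqrt{2\ell^\star U\ln(d/U)}+U\ln(d/U),\tag{1}$$

and that in their examples no algorithm does better by more than a constant factor. They give corresponding bounds for paths.

Most of the work lies in the lower bounds. These start from a theorem about experts, quoted from an unpublished manuscript. A simulation transfers it to any class whose components can be partitioned into concepts. Disjoint concepts must then be found class by class, using a divisibility assumption for sets, cyclic shifts for permutations, and a packing result [Gus83] for trees.

**Our contribution** We replace the simulation and these constructions by a birthday estimate: among roughly $\sqrt{d/U}$ random concepts, on average at most $U/2$ components occur more than once. We give those components a constant loss and let fair coins decide the other losses. The lower bound follows by subtracting two one-line estimates. Since the argument never looks at the combinatorics of the class, it proves optimality for all symmetric classes at once.

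We also shorten the proof of (1) to one chain of inequalities. That part is a modest streamlining of the known analysis. Neither direction relies on a cited regret bound or packing theorem.

**Paper outline** Section 2 states the theorem and proves the general upper bound. Section 3 checks its hypotheses in the examples, and Section 4 proves the lower bounds. Section 5 compares the argument with earlier ones, and Section 6 concludes.

## 2 Component Hedge

**Prediction task** Let $\mathcal C\subseteq\{0,1\}^d$. We identify concepts with sets of components and write $|w|=\sum_i w_i$. In trial $t$ the learner draws $\mathbf C^t\in\mathcal C$, observes $\ell^t\in[0,1]^d$ and pays $\mathbf C^t\cdot\ell^t$. We write $\ell^{\le T}=\ell^1+\dots+\ell^T$. The mean of a random concept is called its *usage*.

Call $\mathcal C$ *uniform* if all its concepts have the same size $U$, with $0<U<d$, and some distribution on $\mathcal C$ has usage $(U/d)\mathbf 1$. A class of equal-size concepts whose symmetries act transitively on the components has such a distribution, namely the uniform one.

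### 2.1 The algorithm

CH has three parameters: a closed convex set $K$ with $\mathcal C\subseteq K\subseteq\mathbb R^d_+$, a prior $w^0\in K$, and a learning rate $\eta>0$. Its update is

$$w^t=\operatorname*{argmin}_{w\in K}\ \triangle(w\|w^{t-1})+\eta\,w\cdot\ell^t,\qquad \triangle(w\|v)=\sum_i\Big(w_i\ln\frac{w_i}{v_i}+v_i-w_i\Big).$$

We take $w^0$ to be positive, since a component with zero prior keeps weight zero and can be deleted.

For a uniform class, $K=\operatorname{conv}(\mathcal C)$ and $w^0=(U/d)\mathbf 1$, and CH plays a random concept with usage $w^{t-1}$. For paths, $K$ is the set of unit flows and $w^0$ is given in Section 3.2. There CH splits $w^{t-1}$ into paths and cycles, drops the cycles and samples a path. In both cases its expected loss in trial $t$ is at most $w^{t-1}\cdot\ell^t$.

### 2.2 Regret bounds

All bounds are expressed through

$$f(B,R)=\sqrt{2BR}+R.$$

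This function is nondecreasing in each argument. It satisfies $f(cB,cR)=cf(B,R)$ for $c>0$, and $f(B,cR)\le cf(B,R)$ for $c\ge1$.

**Theorem 1** *Consider either of the following settings.*

*(a) The class is uniform, every concept is a comparator, and $R=U\ln(d/U)$.*

*(b) The class consists of all source–sink paths in the complete directed graph with $n\ge3$ internal nodes. The comparators are the paths with $k$ edges, where $1\le k\le n+1$, and $R=2k\ln n$.*

*Let $\ell^\star$ be the loss of the best comparator, and fix a budget $B\ge0$.*

***Upper bound.*** *On every loss sequence with $\ell^\star\le B$, CH with $\eta=\sqrt{2R/B}$ has regret at most $f(B,R)$.*

***Lower bound.*** *For every algorithm there is a loss sequence with $\ell^\star\le B$ on which its regret is at least $f(B,R)/30$ in setting (a), and at least $f(B,R)/60$ in setting (b) with $k\ge2$.*

Taking $B=\ell^\star$ gives (1). For $B=0$ the upper bound is read as the limit $\eta\to\infty$. The lower bound must exclude $k=1$, where there is only one comparator.

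The upper bound comes from the following inequality of [KWK10], which holds for any $K$ and any prior. We prove it directly.

**Lemma 2** *For every $C\in\mathcal C$,*

$$(1-e^{-\eta})\sum_{t=1}^T w^{t-1}\cdot\ell^t\;\le\;\eta\,C\cdot\ell^{\le T}+\triangle(C\|w^0).$$

**Proof:** The weights stay positive: if $w^t$ had a zero coordinate, the objective would have slope $-\infty$ in the direction of $w^{t-1}$. So the objective has a gradient $g^t$ at $w^t$, given by

$$g^t_i=\ln(w^t_i/w^{t-1}_i)+\eta\ell^t_i.$$

Use in turn the minimality of $w^t$ on $K$, the inequality $x\ge1-e^{-x}$, and the chord bound $e^{-\eta x}\le1-(1-e^{-\eta})x$ on $[0,1]$:

$$C\cdot g^t\;\ge\;w^t\cdot g^t\;\ge\;\sum_i\big(w_i^t-w_i^{t-1}e^{-\eta\ell_i^t}\big)\;\ge\;|w^t|-|w^{t-1}|+(1-e^{-\eta})\,w^{t-1}\cdot\ell^t.$$

Summing over $t$ and telescoping gives

$$(1-e^{-\eta})\sum_t w^{t-1}\cdot\ell^t\;\le\;\eta\,C\cdot\ell^{\le T}+\sum_{i\in C}\ln\frac{w_i^T}{w_i^0}+|w^0|-|w^T|.$$

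Finally, $\ln x\le x-1$ gives $\sum_{i\in C}\ln w_i^T\le|w^T|-|C|$. ∎

**Tuning** Suppose the best comparator has $\triangle(C\|w^0)\le R$, as Section 3 verifies. By Lemma 2 the regret is at most $(R+\eta\ell^\star)/(1-e^{-\eta})-\ell^\star$. This increases with $\ell^\star$, so we may replace $\ell^\star$ by $B$. Since $R=B\eta^2/2$, the result is

$$R+\eta B+B\,\frac{\eta+\eta^2/2}{e^\eta-1}-B\;\le\;R+\eta B\;=\;f(B,R).$$

## 3 Applications

### 3.1 Experts, sets, permutations and trees

In a uniform class, every concept has $\triangle(C\|w^0)=U\ln(d/U)=R$. Table 1 shows that all examples of [KWK10] other than paths are uniform.

Table 1: Uniform classes

| Class | $U$ | $d/U$ | Random concept with constant usage |
|---|---|---|---|
| Experts | $1$ | $n$ | uniform |
| $k$-sets | $k$ | $n/k$ | uniform |
| Permutations truncated to length $k\le n$ | $k$ | $n$ | uniform |
| Undirected spanning trees | $n-1$ | $n/2$ | uniform |
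| Directed spanning trees, fixed root | $n-1$ | $n-1$ | uniform Hamiltonian path from the root |

The first four rows hold by symmetry. In the last row, each of the $(n-1)^2$ edges that do not enter the root lies on $(n-2)!$ of the $(n-1)!$ paths.

### 3.2 Paths

Write $\mathsf s$ for the source and $\mathsf t$ for the sink. The prior of [KWK10] is the unit flow

$$w^0_{\mathsf s,\mathsf t}=\frac12,\qquad w^0_{\mathsf s,i}=w^0_{i,\mathsf t}=\frac1{2n},\qquad w^0_{i,j}=\frac{1-2^{1-n}}{2n(n-1)}\ \ge\ \frac1{2n^2}.$$

It has $|w^0|\le2$. A path $P$ with $k\ge2$ edges therefore satisfies

$$\triangle(P\|w^0)\;\le\;2\ln(2n)+(k-2)\big(\ln(2n^2)-1\big)\;\le\;2k\ln n.$$

For $k=1$ we have $\triangle(P\|w^0)\le1+\ln2\le2\ln n$. This completes the upper bound of Theorem 1.

## 4 Lower bounds

We construct random loss sequences, independent of the learner, that always satisfy $\ell^\star\le B$. It suffices to bound the regret on average, since some realization achieves at least the average.

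The randomness comes in blocks of fair coins, as in Ben-David, Pál and Shalev-Shwartz [BPS09]. Given an integer $H\ge1$ and a real $b\ge0$, put $m=\lfloor b/H\rfloor$. The *coin game* has $H$ blocks of $2m+1$ trials, so $T=H(2m+1)$. Each trial draws a fresh fair bit. In a trial of block $j$, a *label* $x\in\{0,1\}^H$ loses $1$ if the bit equals $x_j$, and $0$ otherwise.

Given the past, every label has expected loss $1/2$ in every trial. In hindsight, the *winning label* $x^\star$ lists the rarer outcome of each block. Let $M$ be its total loss.

**Lemma 3** *We always have $M\le Hm\le b$. Moreover, $T/2-\mathbb E M\ge f(b,H)/5$.*

**Proof:** The rarer outcome occurs at most $m$ times per block, which is the first claim.

Write the bits of one block as signs $\varepsilon_i$, with sum $S$. The rarer sign occurs $(2m+1-|S|)/2$ times, so $T/2-\mathbb EM=H\,\mathbb E|S|/2$. By symmetry, $\mathbb E|S|=(2m+1)\,\mathbb E[\varepsilon_1\operatorname{sgn}S]$. The sign of $S$ equals $\varepsilon_1$ when the other $2m$ signs tie, and otherwise does not depend on $\varepsilon_1$. Hence

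$$\mathbb E|S|=(2m+1)\binom{2m}{m}4^{-m}=\prod_{i=1}^m\Big(1+\frac1{2i}\Big)\ge\prod_{i=1}^m\sqrt{1+\frac1i}=\sqrt{m+1}.$$

On the other hand, $b\le H(m+1)$ gives $f(b,H)\le\frac52H\sqrt{m+1}$. ∎

### 4.1 Uniform classes

Assume first that $d\ge2U$. Let $q=2^H$ be the largest power of two with $q(q-1)\le d/U$. Then $q\ge2$ and $d/U<4q^2\le q^4$, so $R\le3UH$.

**Choosing the concepts** For each label $x\in\{0,1\}^H$, independently draw a concept $C_x$ with usage $(U/d)\mathbf 1$. Call a component *shared* if it lies in $C_x$ for at least two labels $x$. Two draws have expected intersection size $U^2/d$, so the expected number of shared components is at most

$$\binom q2\frac{U^2}{d}\;\le\;\frac U2.$$

Fix a draw with at most $U/2$ shared components. Label each unshared component by the $x$ for which $C_x$ contains it, or arbitrarily if there is no such $x$.

**Choosing the losses** Play the coin game with $b=B/U$. Each unshared component receives the loss of its label. Each shared component receives the constant loss $m/(2m+1)<1/2$ in every trial, for a total of $Hm$.

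**The regret** At least half the components of *every* concept in $\mathcal C$ are unshared. So whatever the learner plays,

$$\mathbb E[\ell_{\rm alg}]\;\ge\;\frac U2\Big(Hm+\frac T2\Big).$$

The unshared components of $C_{x^\star}$ each have total loss $M\le Hm$. Therefore

$$\ell^\star\;\le\;\frac U2\,(Hm+M)\;\le\;UHm\;\le\;B.$$

When we subtract, the shared loss cancels, and Lemma 3 gives

$$\mathbb E[\ell_{\rm alg}-\ell^\star]\;\ge\;\frac U2\Big(\frac T2-\mathbb EM\Big)\;\ge\;\frac{f(B,UH)}{10}\;\ge\;\frac{f(B,R)}{30}.$$

**Dense classes** The case $d<2U$ goes beyond [KWK10], because no two concepts are then disjoint. Take $H=1$ and fix a draw with $|C_0\cap C_1|\le U^2/d$. Then

$$V:=U-|C_0\cap C_1|\;\ge\;\frac{U(d-U)}d\;\ge\;\frac{d-U}2\;\ge\;\frac R2.$$

Play as before, but with $b=B/V$ and with loss $0$ on the shared components. Every concept has at least $V$ unshared components, so the learner's expected loss is at least $VT/2$. The concept $C_{x^\star}$ loses $VM\le B$. The expected regret is thus at least $f(B,V)/5\ge f(B,R)/10$. This proves the lower bound in setting (a). ∎

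The expert lower bound quoted in [KWK10] is a special case. Apply (a) to $n\ge2$ experts with budget $B/U$, and scale the losses to $[0,U]$. The regret is at least $f(B,U\ln n)/30$.

### 4.2 Paths

Paths have different lengths, so the learner might profit from a shortcut. We prevent this by letting the coins build the comparator one edge at a time.

Put $h_j=\lfloor\log_2(n-j)\rfloor$ for $0\le j\le k-2$. Play the coin game with $H=\sum_jh_j$ and $b=B$, and group its blocks into consecutive stages, with $h_j$ blocks in stage $j$.

At the start of stage $j$ we have a prefix $\mathsf s=v_0,\dots,v_j$. Choose $2^{h_j}$ of the edges from $v_j$ to the $n-j$ unvisited internal nodes, and label them bijectively by $\{0,1\}^{h_j}$. During the stage:

- Each labelled edge receives the loss of its label in the blocks of this stage.
- The edges of the prefix, and all edges starting at a node outside it, receive loss $0$.
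- All other edges receive loss $1$.

Then extend the prefix by the edge with the winning label of the stage. After the last stage, append the edge $(v_{k-1},\mathsf t)$.

The resulting path has $k$ edges. Its last edge never loses anything, and each other edge loses only during its own stage. Its total loss is therefore $M$, so $\ell^\star\le M\le B$.

In every trial, the learner's path has a first edge that is not in the current prefix. That edge starts on the prefix, so it is labelled or has loss $1$. Hence $\mathbb E[\ell_{\rm alg}]\ge T/2$, and by Lemma 3 the expected regret is at least $f(B,H)/5$.

It remains to estimate $H$. For positive integers $y$ we have $\lfloor\log_2y\rfloor\ge\frac12\log_2y$. The $k-1$ largest of $\log_21,\dots,\log_2n$ have mean at least $\frac1n\log_2n!\ge\frac12\log_2n$. So for $k\ge2$,

$$H\;\ge\;\frac{k-1}4\log_2n\;\ge\;\frac k8\log_2n\;\ge\;\frac R{12}.$$

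The expected regret is at least $f(B,R)/60$, which completes the proof of Theorem 1. ∎

## 5 Comparison to other proofs

**Upper bound** CH is an instance of mirror descent [BT03]. The analyses in [HW09, KWK10, ABL14] pass through an unconstrained intermediate point and then apply the Pythagorean theorem for Bregman divergences [HW01]. Lemma 2 applies the first-order condition behind that theorem directly to the update, so it needs neither step. The underlying potential is the same. The chord bound is from [LW94], and the tuning is a variant of that in [FS97].

**Experts** Small-loss lower bounds are now available in the literature. Filmus, Hanneke, Mehalel and Moran [FHMM23] obtain the order $\sqrt{BH}+H$ for classes of Littlestone dimension $H$, and Sakaue [Sak26] treats the simplex and other convex bodies. We claim no novelty for Lemma 3. It is the block argument of [BPS09] with a loss budget, together with the classical formula for $\mathbb E|S|$.

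**Structured classes** The shortest earlier route we know would substitute that block argument for the expert theorem in [KWK10]. It needs all of Lemma 3, then the simulation originating in [HW09], and then disjoint concepts for each class. Leftover components also need attention when the concepts do not form a partition, as for $k$-sets with $k\nmid n$.

Section 4.1 keeps from that route the idea of copying one expert's loss across one concept. It replaces the rest by the birthday estimate and the constant loss on shared components. The only fact it needs about the class is the constant usage vector, which the upper bound already uses as its prior.

We know of no earlier proof of optimality for every uniform class. The lower bound in [ABL14] is for the hardest class with given $U$ and $d$. Fan et al. [FMJ+25] treat every class through the Sauer–Shelah lemma, but they bound the loss of whole concepts and leave a factor $\sqrt{\log d}$.

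**Paths** In [KWK10], the learner is confined to a subgraph of disjoint paths by an informal appeal to infinite losses. This yields the leading factor $\sqrt{k\ln(n/k)}$. Section 4.2 uses finitely many trials and yields $\sqrt{k\ln n}$, which matches the upper bound for all $2\le k\le n+1$.

## 6 Conclusion

For uniform classes, both halves of the theorem come from one distribution on concepts with constant usage. Its mean is the prior of CH, and independent samples from it supply the hard instance.

**Open problems** We have not optimized the constants $30$ and $60$. It would be interesting to know whether an equally short argument can approach the minimax constants. The question from [KWK10] of whether CH is optimal for paths in an arbitrary graph is not settled by our argument.
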